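# Asymptotically Efficient Linear Bandits for Smoothly Drifting Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits with changing action sets whose parameter moves along an unknown smooth curve. Known guarantees for drifting linear bandits are worst-case bounds, of order $T^{2/3}$ at best. For Gaussian noise and finitely many action sets, we determine the optimal regret curve by curve. Its leading term is
$$\kappa\,\sigma^{4/3}\,T^{1/3}\sum_u (p_u/g_u)^{1/3}.$$
The sum runs over the changes of optimal action that cannot be predicted from the actions that were optimal just before. Here $g_u$ is the speed of the change, $p_u$ is the fraction of rounds it affects, and $\kappa$ is a universal constant given by an optimal stopping problem. One policy attains this value on every curve that meets its ties transversally, with no information on the drift. The same policy keeps the minimax rate $T^{2/3}$, up to logarithms, under bounded variation. No policy does better, except on a negligible set of curves. This gives a counterpart of the Lai–Robbins theorem for bandits whose best action changes.

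## 1 Introduction

Stationary bandits have two theories of optimality. Minimax bounds describe the hardest instance. The theorem of Lai and Robbins [1] and its extensions give the best regret on each instance, including the leading constant.

For drifting linear bandits, only the first theory is available. Russac, Vernade and Cappé [2] handle a moving parameter by discounting old observations. Their analysis, like later ones, concerns the worst sequence within a variation budget. Their slowly-varying experiment, however, moves the parameter along an arc of a circle. The minimax instances keep the actions nearly tied at all times, whereas a typical smooth curve meets a tie only finitely often. We ask what the best regret on such a curve is, and which features of the curve determine it.

Our first contribution solves the problem of one action overtaking another at an unknown time. This is a restless bandit problem, but an exact identity turns its regret into a sum of losses of one-sided sequential tests. The identity yields both the constant $\kappa$ and a rule that attains it.

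Our second contribution shows that the full linear model decomposes into copies of this problem. We propose an algorithm, CrossLin, and prove upper and lower bounds with the same leading term.

The model is given below and the single crossing is treated in Section 2. Section 3 contains the algorithm and the main theorems, and Section 4 gives examples. Proofs are in the appendix.

### 1.1 Model and Notations

At each round $t=1,\dots,T$, the learner

- observes a context $c_t$, drawn independently from a finite set with probabilities $p_c>0$, which determines a finite action set $\mathcal A_t=\mathcal A^{c_t}\subset\mathbb R^d$;
- picks $A_t\in\mathcal A_t$ and receives $X_t=\langle A_t,\theta_t\rangle+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables.

The learner knows $T$, $\sigma$, the sets and their probabilities. A policy may be randomized and may depend on $T$. The *gap* of $a\in\mathcal A_t$ is $\max_{b\in\mathcal A_t}\langle b-a,\theta_t\rangle$. The dynamic regret $R_T$ is the expected sum of the gaps of the played actions.

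Unless stated otherwise, $\theta_t=\theta(t/T)$ for an unknown curve $\theta\in C^2([0,1];\mathbb R^d)$, and we write $R_T(\theta)$. The model is fixed as $T\to\infty$. The notation $\tilde O$ hides powers of $\log T$, and $y_\pm=\max(\pm y,0)$.

A time $u\in[0,1]$ is a *tie* if some context has several optimal actions under $\theta(u)$. The curve is *regular* if its ties are finitely many, lie in $(0,1)$, and each has a vector $x_u$ such that:

- in every context $c$, the set of optimal actions is a singleton $\{a_c\}$ or a pair $\{a_c,a_c+x_u\}$;
- $g_u:=\langle x_u,\theta'(u)\rangle>0$.

The actions $a_c$, which are optimal just before $u$, are the *incumbents*. Contexts with a pair are *tied*, their actions $a_c+x_u$ are the *challengers*, and $p_u$ is their total probability. The tie is *hidden* if $x_u$ is outside the span of the incumbents of all contexts, and *visible* otherwise.

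A set of curves is *negligible* if it is covered by countably many Borel sets, each of which meets all translates of some finite-dimensional subspace in Lebesgue-null sets. Such sets are shy in the sense of [3], so their complements are dense. "Almost every" means outside a negligible set.

**Proposition 1.** *Consider the nonzero differences of two actions from the same set. If any two parallel differences are equal or opposite, then almost every curve is regular.*

The condition holds for actions in general position and for all subsets of $\{0,1\}^d$, including ordinary and sleeping multi-armed bandits. It also holds for the sets $\{e_1\otimes z_c,\dots,e_k\otimes z_c\}$ with unit vectors $z_c$. The theorems below need only regularity of the curve.

### 1.2 Related Work

Under a variation budget $\sum_t\|\theta_{t+1}-\theta_t\|_2\le B_T$, the minimax regret has order at least $B_T^{1/3}T^{2/3}$ [4, 5]. The analyses of sliding windows [5] and discounting [2] were corrected to $B_T^{1/4}T^{3/4}$ in [6], and the time-uniform deviation bound of [2] was corrected in [7]. We use none of these bounds. The order $B_T^{1/3}T^{2/3}$ is attained with changing action sets in [8]. For multi-armed bandits with $\beta$-Hölder means, the minimax exponent is $(\beta+1)/(2\beta+1)$, which always exceeds $1/2$ [9, 10].

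The closest work is that of Krishnamurthy and Gopalan [11], who prove a gap-dependent upper bound for two arms and a known drift limit. On a transversal crossing, their bound already has order $T^{1/3}$ up to logarithms. Other results beyond the worst case appear in [10, 12]. What is new here is the exact leading term, a matching lower bound around each curve, and the role of the linear structure. To our knowledge, the leading term was unknown even for two arms.

In the stationary case, exact constants are known for structured and linear models [13, 14]. Our model of contexts is that of Hao, Lattimore and Szepesvári [15]. They observed that optimal actions spanning the space make exploration unnecessary, and visible ties are a local form of this effect.

Several of our tools have classical sources. Brownian stopping problems describe stationary bandits in [16, 17], and [18] develops their local asymptotic theory. Our regret identity is a discrete relative of the link between monotone control and optimal stopping [19, 20]. The form of the lower bound follows Le Cam [21] and Hájek [22]. The screening step of the algorithm is successive elimination [23].

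## 2 The Cost of a Single Crossing

Suppose that the incumbent's mean is known and that the challenger's advantage grows by a known amount $\delta$ per round. Put $\ell=(\sigma/\delta)^{2/3}$. Measuring rewards in units of $\sigma/\sqrt\ell$ and regret in units of $\sigma\sqrt\ell$ gives the following *crossing experiment*.

There are $J$ rounds and an unknown $\tau\in\mathbb R$. In round $j$, the challenger's advantage is $j/\ell-\tau$. Playing the challenger reveals an independent $Z\sim\mathcal N(\tau,\ell)$, and playing the incumbent reveals nothing. The regret is
$$\mathcal R(\tau)=\frac1\ell\sum_{j=1}^J\Big[(\tau-j/\ell)_++(j/\ell-\tau)\,\mathbf 1\{\text{incumbent played at } j\}\Big].$$

For $\mu\in\mathbb R$, define the loss
$$L(\mu,n)=n+\mu_-\quad(0\le n<\infty),\qquad L(\mu,\infty)=\mu_+ .$$

**Lemma 1.** *Let $\nu_i$ be the number of challenger plays before the $i$-th incumbent play, with $\nu_i=\infty$ if there is no such play. For every sequence of actions,*
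$$\mathcal R(\tau)=\frac1\ell\sum_{i=1}^J L\big(\tau-i/\ell,\ \nu_i/\ell\big).$$

*Proof.* The $i$-th incumbent play occurs in round $i+\nu_i$, and $L(\mu,n)=\mu_++(n-\mu)\mathbf 1\{n<\infty\}$. ∎

The $i$-th incumbent play thus acts as a declaration that $\mu=\tau-i/\ell$ is positive. A wrong declaration, or a wrong omission, costs $|\mu|$. Sampling is charged only if the declaration is eventually made.

Let $S_n=\mu n+W_n$ for $n\ge0$, where $W$ is a standard Brownian motion. A *stopping rule* is a stopping time $N\in[0,\infty]$ of $S$, possibly using independent randomization. Define
$$\kappa=\inf_N\int_{\mathbb R}\mathbb E_\mu L(\mu,N)\,d\mu,\qquad \kappa_w=\inf_N\int_{-w}^{w}\mathbb E_\mu L(\mu,N)\,d\mu. \tag{1}$$

To turn (1) into a bandit rule, fix an integer $\bar k\geq 1$. Let $G_k(y)=y-(k-1)/\ell$, $s_k^2=\ell/k-\ell/(k+1)$ and $\xi\sim\mathcal N(0,1)$. Starting from $U_{\bar k}=0$, compute backwards
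$$V_k=\max(G_k,U_k),\qquad U_{k-1}(y)=\mathbb E\,V_k(y+s_{k-1}\xi). \tag{2}$$
Each $U_k$ is nonnegative and 1-Lipschitz. Hence $\{G_k\ge U_k\}=\{y\ge\beta_k\}$ for some threshold $\beta_k$.

**Crossing rule.** Suppose that the challenger has been played $k$ times, with average observation $\bar Z_k$, and the incumbent $i-1$ times. Play the incumbent if $1\le k\le\bar k$ and $\bar Z_k-i/\ell\ge\beta_k$. Otherwise play the challenger.

Since $j=i+k$, this is an index rule. It adds the bonus $\beta_k-k/\ell$ to the trend-corrected estimate $j/\ell-\bar Z_k$ of the current advantage.

**Theorem 1.**

*(a) We have $1/4<\kappa<\infty$, and $\kappa_w\to\kappa$ as $w\to\infty$.*

*(b) If $\tau\le (J-\bar k)/\ell$, the crossing rule satisfies*
$$\ell\int_\tau^{\tau+1/\ell}\mathbb E_{\tau'}\mathcal R(\tau')\,d\tau'\le\kappa+\frac{\ell}{2\bar k}+\frac J{\ell^2}.$$

We know no closed form for $\kappa$. The proof shows that it can be computed from (2), as the limit of $\int[\mathbb E(y+\sqrt\ell\,\xi)_+-V_1(y)]\,dy$ when $\ell$ and $\bar k/\ell$ tend to infinity.

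## 3 Application to Non-stationary Linear Bandits

For a regular curve, define
$$C(\theta)=\kappa\,\sigma^{4/3}\sum_{u\text{ hidden}}\Big(\frac{p_u}{g_u}\Big)^{1/3}. \tag{3}$$
We show that $C(\theta)T^{1/3}$ is the optimal regret, up to $o(T^{1/3})$.

### 3.1 The CrossLin Algorithm

To use the crossing rule, the learner must notice that a tie is near and estimate the slope and the incumbents' means. All of this must cost $o(T^{1/3})$. Set $\Lambda=\lceil\log T\rceil$ and
$$D=\lceil T^{2/3}\Lambda^{-6}\rceil,\quad H=\lceil T^{2/3}\rceil\Lambda^3,\quad \varepsilon=T^{-1/3}\Lambda^4,\quad q=\lceil T^{14/15}/H\rceil,\quad r_n=\sigma\sqrt{8\Lambda/n}.$$

**Algorithm 1 (CrossLin).** Time is divided into episodes. Each begins just after a time $t_0$ that is a multiple of $H$.

1. **Screening.** All actions start active. For $D$ rounds, each context cycles through its active actions in a fixed order. After its $n$-th cycle, it drops every action whose average reward in this screening is more than $\varepsilon+2r_n$ below the best active average. The remaining actions are the *survivors*.

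2. **Short episode.** If every context has one survivor, play the survivors until time $t_0+H$.

3. **Long episode.** Otherwise the episode lasts until $t_0+\Lambda^2H$. Call it *standard* if:
   - the previous $2q$ episodes were short and had the same survivors $(a_c)$;
   - every $a_c$ survives again, and all other survivors have the form $a_c+x$ for a single vector $x$.

   If it is not standard, play arbitrary survivors. If it is, follow steps 4 and 5.

4. **Estimation.** For each pair $(c,a)$, take its first reward in each of the previous $2q$ episodes. Let $\hat s_{c,a}$ be $T/(qH)$ times the difference between the average of the last $q$ and that of the first $q$. Let $\hat m_c(t)$ be the average of
$$X_{t'}+\hat s_{c,a_c}(t-t')/T$$
over the non-screening rounds $t'\in(t_0-T^{7/10},t_0]$ with $c_{t'}=c$.

5. **Crossing.** Play $a_c$ in contexts where $a_c+x\notin\mathcal A^c$. In the other contexts, of total probability $p$, choose between $a_c$ and $a_c+x$ as follows.
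   - If $x$ is in the span of the $a_c$, write $x=\sum_c\lambda_ca_c$ with coefficients of minimal norm. Play $a_c+x$ when $\sum_c\lambda_c\hat m_c(t)>0$.
   - Otherwise set $\hat g=\hat s_{c,a_c+x}-\hat s_{c,a_c}$ for one of these contexts, $\ell=(\sigma pT/\hat g)^{2/3}$ and $\bar k=\lceil\ell\Lambda\rceil$. Run the crossing rule on the remaining rounds $t_1<t_2<\cdots$ of these contexts. A challenger play at $t_j$ gives the observation
   $$Z=\frac j\ell-\frac{\sqrt\ell}{\sigma}\big(X_{t_j}-\hat m_{c_{t_j}}(t_j)\big).$$

If a required quantity is undefined, or if $\hat g\notin[1/\Lambda,\Lambda]$, play arbitrary survivors.

### 3.2 Analysis

**Theorem 2.** *CrossLin has the following guarantees.*

*(a) For every regular curve,*
$$R_T(\theta)\le C(\theta)\,T^{1/3}+O\big(T^{1/3}/\log T\big).$$
*The remainder is uniform over a $C^2$-neighbourhood of the curve.*

*(b) For every sequence $(\theta_t)$ with mean rewards in $[-1,1]$ and variation at most $B_T$,*
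$$R_T=O\big((1+B_T)\,T^{2/3}\log^5T\big).$$

**Theorem 3.** *Every policy satisfies the following.*

*(a) For every regular $\theta$ and every $C^2$-neighbourhood $\mathcal V$ of $\theta$,*
$$\liminf_{T\to\infty}\ T^{-1/3}\sup_{\vartheta\in\mathcal V}R_T(\vartheta)\ge C(\theta).$$

*(b) The regular curves with $\limsup_T T^{-1/3}R_T(\theta)<C(\theta)$ form a negligible set.*

An exceptional set is unavoidable, since a policy can be tailored to one curve.

For the upper bound, screening and visible ties contribute only lower-order terms. Each hidden tie is close in total variation to the crossing experiment. For the lower bound, we shift each hidden tie in a direction orthogonal to its incumbents. Only the challengers can then locate the tie at an affordable cost, and Lemma 1 extracts stopping rules from the policy. The bound holds even if the learner knows the curve up to one scalar per hidden tie.

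The function $C$ is continuous on the open set of regular curves (Appendix B.1). The two theorems therefore combine as follows.

**Corollary 1.** *For every regular $\theta$,*
$$\lim_{\rho\to0}\ \lim_{T\to\infty}\ T^{-1/3}\inf_{\text{policies}}\ \sup_{\|\vartheta-\theta\|_{C^2}\le\rho}R_T(\vartheta)=C(\theta),$$
*where the inner limit may be read as either a lower or an upper limit. Under the condition of Proposition 1, for any competing policy and almost every curve, $\limsup_TT^{-1/3}R_T$ is at least as large as it is for CrossLin.*

Some diverging factor in Theorem 2(b) is necessary, by the argument of Garivier and Moulines [24]. Take actions $e_1,e_2$ and the constant curve $(1/2,0)$, for which $C=0$. A policy attaining (3) plays $e_2$ only $n=o(T^{1/3})$ times on average. Among $\lceil2n\rceil+1$ nearly equal time intervals, one contains no such play with probability at least $1/2$. Setting $\theta_t=(1/2,1)$ on that interval leaves this probability unchanged. The resulting sequence has variation at most 2 and $R_T/T^{2/3}\to\infty$.

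Our last result completes the picture at the level of exponents, using a simpler policy and standard tools. Without hidden ties, the regret can be made smaller than any given power of $T$. With arbitrary action sets, the typical exponent is still at most $1/3$.

**Proposition 2.** *For every $\alpha>0$, there is a policy such that the following hold for every $C^\infty$ curve $\theta$.*

*(a) If $\theta$ is regular and has no hidden tie, then $R_T(\theta)=O(T^\alpha)$.*

*(b) Let $(\mathcal A_t)$ be any deterministic sequence of action sets, with bounded sizes and norms, and with distances within each set bounded below. If $z$ is uniform on a fixed ball of $\mathbb R^d$, then $\mathbb E_zR_T(\theta+z)=O(T^{1/3+\alpha})$.*

## 4 Examples

The results are asymptotic, and the logarithmic factors in CrossLin were chosen for the proofs. We report no simulations and evaluate (3) in two cases.

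**A rotating parameter.** In the spirit of the slowly-varying experiment of [2], let $\theta(v)=(\cos2\pi v,\sin2\pi v)$. Let the actions be the unit vectors at angles $2\pi k/K$, with $K\ge3$. There are $K$ ties, all hidden, each with $g_u=4\pi\sin(\pi/K)$. The optimal regret is asymptotically
$$\kappa\,\sigma^{4/3}K\,\big(4\pi\sin(\pi/K)\big)^{-1/3}\,T^{1/3}.$$

**Time reversal.** Let $d=1$, with actions $\{0,1\}$. For $\theta(v)=v-1/2$, the incumbent is $0$, the tie is hidden, and the optimal regret is asymptotically $\kappa\sigma^{4/3}T^{1/3}$. For $\theta(v)=1/2-v$, the incumbent is $1$, the tie is visible, and $O(T^\alpha)$ is achievable for every $\alpha>0$. The two curves have the same variation, the same smoothness and the same difference between best and second-best means at every time. None of these quantities therefore determines even the exponent of the regret.

# Appendix

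## A The Cost of a Single Crossing

Write $\bar S_n=S_n/n=\mu+W_n/n$. The process $W_n/n$ is a Brownian motion in the time variable $1/n$.

### A.1 Proof of Theorem 1(a)

**First step: positivity.** For $0<\mu\le1$, we have $L(\mu,N)\ge\mu\mathbf 1\{N>1\}$ and $L(-\mu,N)\ge\mu\mathbf 1\{N\le1\}$. By the Neyman–Pearson lemma,
$$\mathbb P_\mu(N>1)+\mathbb P_{-\mu}(N\le1)\ge2\,\mathbb P(\xi>\mu).$$
Hence $\kappa\ge\int_0^12\mu\,\mathbb P(\xi>\mu)\,d\mu=\frac12-(2\pi e)^{-1/2}>\frac14$.

**Second step: extending a rule from $[-w,w]$ to $\mathbb R$.** Let $w\ge1$ and let $N$ be a stopping rule. Replacing its values above $w$ by $\infty$ does not increase the loss on $[-w,w]$. We may therefore assume that $L(\mu,N)\le w+|\mu|$ for all $\mu$.

For $j\ge0$, put $w_j=2^jw$ and $n_j=w_j^{-3/2}$. By the Borel–Cantelli lemma, only finitely many of the events $\{\bar S_{n_j}>w_j/2\}$ occur. Define a new rule:

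- stop at the smallest $n_j$ for which this event occurs, if there is one;
- otherwise, if $\bar S_{n_0}<-w/2$, never stop;
- otherwise, apply $N$ to the increments of $S$ after $n_0$.

Let $e(w)=w^{3/2}\exp(-\sqrt w/8)$. We bound the integrated loss in each case.

The term $\mu_-$ incurred by stopping at $n_j$ contributes at most
$$\int_0^\infty m\,\exp\big(-n_j(m+w_j/2)^2/2\big)\,dm\le e(w_j).$$
By the same computation, the second case contributes at most $e(w)$.

Stopping at $n_j$ requires $\bar S_{n_j}>w_j/2$ and $\bar S_{n_{j+1}}\le w_j$. For fixed $W$, this confines $\mu$ to an interval whose expected length is at most $w_j/2+n_{j+1}^{-1/2}\le3w_j$. The sampling cost $n_j$ thus contributes at most $3w_j^{-1/2}$.

The third case requires $|\bar S_{n_0}|\le w/2$. The probability of this event has integral $w$ over $\mu$, and it is at most $\exp(-n_0\mu^2/8)$ for $|\mu|>w$. By independence of increments, this case contributes at most
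$$n_0w+\int_{-w}^w\mathbb E_\mu L(\mu,N)\,d\mu+\int_{|\mu|>w}2|\mu|\exp(-n_0\mu^2/8)\,d\mu.$$
The last integral equals $16\,e(w)$. Taking the infimum over $N$ gives
$$\kappa_w\le\kappa\le\kappa_w+w^{-1/2}+17e(w)+\sum_{j\ge0}\big(3w_j^{-1/2}+e(w_j)\big).$$
The remainder is finite and tends to zero. Never stopping gives $\kappa_w\le w^2/2$, so $\kappa$ is finite. ∎

### A.2 Proof of Theorem 1(b)

**First step: the thresholds solve the stopping problem.** Let $Y_k=\bar S_{k/\ell}$, which is an average of $k$ independent $\mathcal N(\mu,\ell)$ variables. Let $\nu^\star=\min\{1\le k\le\bar k:Y_k\ge\beta_k\}$, with $\min\emptyset=\infty$, and put $F(\mu)=\mathbb E_\mu L(\mu,(\nu^\star-1)/\ell)$. We claim that
$$\int_{\mathbb R} F(\mu)\,d\mu\le\kappa+\frac{\ell}{2\bar k}. \tag{4}$$

The variables $Y_2-Y_1,\dots,Y_{\bar k}-Y_{\bar k-1}$ and $\mu-Y_{\bar k}$ are functions of $W$ alone. They are independent centred Gaussians with variances $s_1^2,\dots,s_{\bar k-1}^2$ and $\ell/\bar k$. For fixed $W$, change the integration variable from $\mu$ to $y=Y_1$. For nonnegative integrands, this gives
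$$\int\mathbb E_\mu[\,\cdot\,]\,d\mu=\int\mathbb E^y[\,\cdot\,]\,dy.$$
Under $\mathbb E^y$, the sequence $(Y_1,\dots,Y_{\bar k},\mu)$ is a Gaussian random walk started at $y$. The bridges of $S$ between multiples of $1/\ell$ are independent of this walk.

Take any stopping rule $N$ and set $\nu=\max(1,\lceil\ell N\rceil)$. Treating the bridges as randomization, $\nu\wedge\bar k$ is a stopping time of the walk. Since $N\ge(\nu-1)/\ell$,
$$L(\mu,N)\ge\mu_+-G_\nu(\mu)\mathbf 1\{\nu<\bar k\}-G_{\bar k}(\mu)_+\mathbf 1\{\nu\ge\bar k\}.$$
Define
$$\chi(y)=\mathbb E\Big(G_{\bar k}(y)+\sqrt{\ell/\bar k}\,\xi\Big)_+-G_{\bar k}(y)_+.$$
The identity $(y+z)_++(y-z)_+-2y_+=(|z|-|y|)_+$ shows that $\chi\ge0$ and $\int\chi=\ell/(2\bar k)$.

The conditional mean of $\mu$ after $k$ steps is $Y_k$. By (2), $V_k(Y_k)$ is a supermartingale that dominates $G_k(Y_k)$, and $V_{\bar k}=(G_{\bar k})_+$. Optional stopping yields
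$$\mathbb E^yL(\mu,N)\ge\mathbb E^y\mu_+-V_1(y)-\mathbb E^y\chi(Y_{\bar k}).$$
When stopped at $\nu^\star\wedge\bar k$, the supermartingale is a martingale, and it ends at zero if $\nu^\star=\infty$. Hence
$$\mathbb E^yL\big(\mu,(\nu^\star-1)/\ell\big)=\mathbb E^y\mu_+-V_1(y).$$
Integrating over $y$ and taking the infimum over $N$ proves (4).

Since $\nu^\star/\ell$ is itself a stopping rule, we also have $\int F\ge\kappa_w-2w/\ell$. This proves the formula for $\kappa$ stated after Theorem 1.

**Second step: summing over the tests.** Let $\nu_i^\star=\min\{1\le k\le\bar k:\bar Z_k-i/\ell\ge\beta_k\}$. Under $\tau'$, it has the law of $\nu^\star$ with drift $\tau'-i/\ell$. It is nondecreasing in $i$. By induction, the crossing rule has $\nu_i=\nu_i^\star$ if $i+\nu_i^\star\le J$, and $\nu_i=\infty$ otherwise.

If $\nu_i\ne\nu_i^\star$, then $i\ge J-\bar k+1$. In that case $\tau'-i/\ell\le0$, so the $i$-th loss in Lemma 1 is zero. Therefore
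$$\mathbb E_{\tau'}\mathcal R(\tau')\le\frac1\ell\sum_{i=1}^JF(\tau'-i/\ell)+\frac J{\ell^2}.$$
Averaging over $\tau'\in[\tau,\tau+1/\ell]$ turns the sum into an integral of $F\ge0$ over an interval. Inequality (4) concludes the proof. ∎

## B CrossLin Analysis

### B.1 Preliminary results

**Proof of Proposition 1.** Fix a curve $\theta$. We show that $\theta+z$ is regular for Lebesgue-almost every $z\in\mathbb R^d$.

For each difference $x$, Sard's theorem shows that, for almost every $z$, all zeros of $\langle x,\theta(\cdot)+z\rangle$ are interior and simple. They are then finitely many. For non-parallel differences $x,x'$, the planar curve $(\langle x,\theta\rangle,\langle x',\theta\rangle)$ has a null image. So for almost every $z$, the two shifted functions have no common zero.

At a tie, all differences of optimal actions are therefore parallel, and hence equal up to sign. This also excludes three optimal actions in one context. Orient the common difference so that its slope is positive. ∎

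**Local structure.** Given a regular curve, choose $\delta_0>0$ and disjoint closed intervals $I_u\subset(0,1)$ centred at its ties, such that:

- on $I_u$, we have $\langle x_u,\theta'\rangle>\delta_0$, and every action other than the incumbents and challengers of $u$ has gap larger than $\delta_0$;
- outside the interiors of these intervals, the two best means in each context differ by more than $\delta_0$.

These properties persist on a small open $C^2$-neighbourhood $\mathcal V$. Every curve in $\mathcal V$ is regular and has one tie in each $I_u$, with the same $x_u$, $p_u$ and incumbents. The position and slope of the tie depend continuously on the curve, so $C$ is continuous.

At time $v$, the two best means in each context differ by at least $\delta_0\operatorname{dist}(v)$. Here $\operatorname{dist}(v)$ is the distance to the nearest tie, or 1 if there is none. All constants in Section B.2 are uniform over $\mathcal V$, and $T$ is taken large enough.

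**Good events.** Consider the following conditions.

- **(E1)** For every interval of rounds $I$ and every $c$, the number of occurrences of $c$ in $I$ is within $T^{3/5}$ of $p_c|I|$.
- **(E2)** In every screening, for every pair $(c,a)$ and every $n$, the average of its first $n$ noise terms is at most $r_n$ in absolute value.
- **(E3)** The noise averages entering step 4 are at most $\sqrt{8\Lambda}$ times their standard deviations in absolute value.

Hoeffding's inequality controls (E1). In (E2), the successive noise terms of a pair are independent Gaussians, because actions are chosen before the noise is drawn. In (E3), the rounds used are determined by $t_0$ and the contexts, because the preceding episodes are short and first cycles follow a fixed order. A union bound shows that all three conditions hold with probability $1-O(1/T)$. Their failure contributes $O(1)$ to the regret.

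Let $K$ be the largest size of an action set.

**Lemma 2.** *Assume (E2). In a given screening, let $\Delta_a$ be the gap of $a$ in its context under $\theta_{t_0+1}$. Suppose that no mean moves by more than $\omega$ from its initial value. Then:*

*(i) an action with $\Delta_a\le\varepsilon-2\omega$ survives;*

*(ii) an action that is active after $n$ cycles has $\Delta_a\le\varepsilon+4r_n+2K\omega$.*

*Proof.* After $n$ cycles, each average is within $r_n+\omega$ of the initial mean. This gives (i).

When an action is dropped, the empirical leader stays active, and its initial mean is at least that of the dropped action minus $2\omega$. The best initial mean among active actions thus decreases by at most $2(K-1)\omega$ in total. Any action kept after cycle $n$ has initial mean within $\varepsilon+4r_n+2\omega$ of this best value, which gives (ii). ∎

Under (E1), each context completes $n\asymp D$ cycles in a full screening. At that point,
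$$r_n=O(T^{-1/3}\Lambda^{7/2})=o(\varepsilon). \tag{5}$$

### B.2 Proof of Theorem 2(a)

Condition on a context sequence satisfying (E1). Here $\omega=O(D/T)=o(\varepsilon)$. By Lemma 2 and (5), actions with $\Delta_a\le\varepsilon/2$ survive a screening and those with $\Delta_a\ge2\varepsilon$ do not.

**First step: the cost of screening.** An action with $\Delta_a\ge2\varepsilon$ is played $O(1+\Lambda/\Delta_a^2)$ times and costs $O(\Lambda/\Delta_a)$. Over all episodes, such actions cost
$$O\Big(\sum_{0\le i\le T/H}\frac{\Lambda}{\max\{\varepsilon,\operatorname{dist}(iH/T)\}}\Big)=O\Big(\frac{T\Lambda^2}H\Big)=O(T^{1/3}/\Lambda).$$
An action with $\Delta_a<2\varepsilon$ causes regret only if $\operatorname{dist}(t_0/T)=O(\varepsilon)$. There are $O(\varepsilon T/H)=O(\Lambda)$ such episodes, and each costs $O(D\varepsilon)$. The total is again $O(T^{1/3}/\Lambda)$.

**Second step: the structure of the episodes.** In a short episode, every discarded action has $\Delta_a>\varepsilon/2$, while the means move by $O(H/T)=o(\varepsilon)$. The survivors remain optimal, so there is no regret after screening. Moreover, the interval $[t_0/T,(t_0+H)/T]$ contains no tie.

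In a long episode, two actions of one context have gaps below $2\varepsilon$. So $t_0/T$ is within $O(\varepsilon)$ of a tie $u$. In rescaled time, the episode lasts $\Lambda^2H/T\sim\Lambda\varepsilon$, which is $o(1)$ but much larger than $\varepsilon$. At most one long episode therefore starts near each tie. We also have $t_0\le uT$, since otherwise $u$ would lie in an earlier episode, which would be long and would start near $u$.

The preceding $2q$ episodes are thus short, and their survivors are the incumbents of $u$. The incumbents survive again, and any other survivor is a challenger. The episode is standard with $x=x_u$. Since $\langle x_u,\theta(u)\rangle=0$, the contexts containing $a_c+x$ are exactly the tied ones, so $p=p_u$. In the other contexts, the algorithm plays optimally.

These conclusions use (E2) only up to the end of the current screening. We now condition on the history at that time, assuming (E2) and (E3) so far. The later noise is independent of this conditioning.

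**Third step: the estimates.** The rewards defining $\hat s_{c,a}$ form $q$ pairs, each separated by $qH+O(D)$ rounds. All lie within $O(T^{14/15})$ rounds of $uT$. As an estimate of $\langle a,\theta'(u)\rangle$, the quantity $\hat s_{c,a}$ therefore has bias $O(T^{-1/15})$. Its noise is
$$O\Big(\frac T{qH}\sqrt{\Lambda/q}\Big)=\tilde O(T^{-1/15}).$$
In particular, $\hat g=g_u+\tilde O(T^{-1/15})$.

The average defining $\hat m_c(t)$ uses order $T^{7/10}$ rewards of $a_c$, so its noise is $\tilde O(T^{-7/20})$. It extrapolates over $O(T^{7/10})$ rounds, which adds an error $\tilde O(T^{-3/10-1/15})$. Throughout the episode,
$$\hat m_c(t)=\langle a_c,\theta_t\rangle+\tilde O(T^{-7/20}). \tag{6}$$

**Fourth step: visible ties.** By (6), a wrong choice requires $|\langle x_u,\theta_t\rangle|=\tilde O(T^{-7/20})$. This holds in $\tilde O(T^{13/20})$ rounds, so the regret is $\tilde O(T^{3/10})$.

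**Final step: hidden ties.** Let $t_1,\dots,t_J$ be the rounds given to the crossing rule. By (E1), $t_j=t_0+D+j/p+O(T^{3/5})$. Put $\tau=p(uT-t_0-D)/\ell$. Then $\tau=O(\Lambda^4)$, $J/\ell\asymp\Lambda^5$ and $\bar k/\ell\sim\Lambda$, so the condition of Theorem 1(b) holds.

Since $\hat g/(pT)=\sigma\ell^{-3/2}$ and $|t_j/T-u|=\tilde O(T^{-1/3})$, Taylor's formula gives
$$\langle x_u,\theta_{t_j}\rangle=\frac\sigma{\sqrt\ell}\Big(\frac j\ell-\tau'\Big)+\tilde O(T^{-2/5}) \tag{7}$$
uniformly over $j\le J$ and $\tau'\in[\tau,\tau+1/\ell]$. The regret on these rounds is therefore $\sigma\sqrt\ell\,\mathcal R(\tau')+\tilde O(T^{4/15})$.

By (6) and (7), each observation $Z$ is conditionally Gaussian, with variance $\ell$ and mean $\tau'+\tilde O(T^{-1/60})$. By the chain rule, the Kullback–Leibler divergence from the crossing experiment with parameter $\tau'$ is at most $(J/\ell)\,\tilde O(T^{-1/30})$. Since $\mathcal R(\tau')=O(\Lambda^{10})$ deterministically, Pinsker's inequality shows that its two expectations differ by $\tilde O(T^{-1/60})$.

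Average over $\tau'$ and apply Theorem 1(b). The expected regret on these rounds is at most
$$\sigma\sqrt\ell\,\big(\kappa+O(1/\Lambda)\big)=\kappa\,\sigma^{4/3}(p_uT/g_u)^{1/3}+O(T^{1/3}/\Lambda).$$
Summing over the ties completes the proof. ∎

### B.3 Proof of Theorem 2(b)

Assume (E1) and (E2). Let $\omega_e$ be the largest displacement of a mean during episode $e$, so that $\sum_e\omega_e=O(B_T)$.

The first cycles of a screening cost $O(1)$. By Lemma 2, a play in cycle $n+1$ costs $O(\varepsilon+r_n+\omega_e)$. By (5), survivors have gap $O(\varepsilon+\omega_e)$ throughout the episode.

In a standard episode, both $a_c$ and $a_c+x$ survive in some context. Hence $|\langle x,\theta_t\rangle|=O(\varepsilon+\omega_e)$, and every action used in step 5 also has gap $O(\varepsilon+\omega_e)$. Summing over episodes gives
$$R_T=O\Big(T\varepsilon+\frac TH\sqrt{\Lambda D}+\Lambda^2HB_T\Big)=O\big((1+B_T)T^{2/3}\Lambda^5\big).\qquad∎$$

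## C Proof of Theorem 3

Fix a regular curve with at least one hidden tie, as there is nothing to prove otherwise. Take $\mathcal V$, $I_u$ and $\delta_0$ from Section B.1.

For each hidden tie, choose a vector $\zeta_u$ orthogonal to all its incumbents, with $\langle x_u,\zeta_u\rangle=1$. Choose a smooth function $\varphi_u$ with values in $[0,1]$, supported in $I_u$ and equal to 1 near $u$. Shrink $\mathcal V$ so that $\varphi_u=1$ near the corresponding tie of every curve in $\mathcal V$. For any curve $\vartheta$, write
$$\vartheta^h=\vartheta-\sum_{u\text{ hidden}}h_u\varphi_u\zeta_u.$$

**Lemma 3.** *Let $\vartheta\in\mathcal V$ and $w>1$. Put $\ell_u=(\sigma p_uT/g_u)^{2/3}$, using the slopes of $\vartheta$. Let $Q_T$ be the box of all $h$ with $|h_u|\le w\sigma/\sqrt{\ell_u}$ for each hidden $u$. Suppose that, along a sequence of horizons, $R_T(\vartheta^h)\le MT^{1/3}$ on a subset of $Q_T$ of relative volume $1-o(1)$. Then*
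$$M\ge(1-w^{-1/2})\,\frac{\kappa_{\sqrt w}}\kappa\,C(\vartheta).$$

*Proof.* Fix a hidden tie $u$ of $\vartheta$ and all the other coordinates of $h$. Write $\ell=\ell_u$ and $h_u=\sigma\tau/\sqrt\ell$, with $|\tau|\le w$. We count only rounds with $t/T\in I_u$. In these rounds, call an action *bad* if it is neither an incumbent nor a challenger. Bad actions have gap at least $\delta_0$.

**First step: a bounded local loss.** The *window* consists of the first $J=\lfloor5w\ell\rfloor$ rounds with a tied context after time $uT-4w\ell/p_u$. Put $y_j=-4w+j/\ell$. Under (E1), the challenger's advantage in the $j$-th round of the window is
$$\frac\sigma{\sqrt\ell}\,\big(y_j-\tau+o(1)\big),$$
uniformly in $j$ and $\tau$.

Let $\nu_0$ be the number of challenger plays before the window. Since $\langle x_u,\vartheta\rangle$ increases on $I_u$, each of them costs at least $(3w-o(1))\sigma/\sqrt\ell\ge2w\sigma/\sqrt\ell$.

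Within the window, count bad plays as incumbent plays, which only lowers the regret for large $T$. Define $\nu_1,\nu_2,\dots$ as in Lemma 1. By that lemma, under (E1), the regret incurred in $I_u$ is at least
$$\sigma\sqrt\ell\,\Big[\frac{2w\nu_0}\ell+\frac1\ell\sum_{i=1}^JL(\tau-y_i,\nu_i/\ell)-o(1)\Big]. \tag{8}$$

Let $\mathcal I=\{i:|y_i|\le w-\sqrt w\}$, which has at most $2w\ell$ elements. Set $N_i=(\nu_0+\nu_i)/\ell$ if this is at most $2w$, and $N_i=\infty$ otherwise. Define
$$\Psi_u=\frac1\ell\sum_{i\in\mathcal I}L(\tau-y_i,N_i).$$
Adding $\nu_0$ to $\nu_i$ raises each loss by at most $\nu_0/\ell$, and the first term of (8) pays for the total increase. The truncation does not raise the loss, because $|\tau-y_i|\le2w$. So (8) is at least $\sigma\sqrt\ell\,(\Psi_u-o(1))$. Moreover, $0\le\Psi_u\le8w^2$.

**Second step: bad actions carry negligible information.** Let $\tilde{\mathbb P}_h$ be the law obtained by giving bad actions in $I_u$ the means they would have if $h_u=0$. Each bad play contributes $O(T^{-2/3})$ to $\mathrm{KL}(\mathbb P_h\,\|\,\tilde{\mathbb P}_h)$.

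If $R_T(\vartheta^h)\le MT^{1/3}$, the expected number of bad plays is at most $MT^{1/3}/\delta_0$. The divergence is then $O(T^{-1/3})$. Since $\Psi_u$ is bounded, $\mathbb E_h\Psi_u=\tilde{\mathbb E}_h\Psi_u+o(1)$, uniformly over such $h$.

**Third step: reduction to stopping rules.** Under $\tilde{\mathbb P}_h$, only the challengers' rewards in $I_u$ depend on $\tau$. We can generate them from $S_n=\tau n+W_n$. If the $k$-th challenger play occurs at time $t$, let $\varphi=\varphi_u(t/T)$ and return
$$\langle A_t,\vartheta(t/T)\rangle-\sigma\sqrt\ell\,\varphi\,\big(S_{k/\ell}-S_{(k-1)/\ell}\big)+\sigma\sqrt{1-\varphi^2}\;\xi_k,$$
where the $\xi_k$ are independent standard Gaussians. This reward has the required mean and variance. All remaining randomness has a law that does not depend on $\tau$.

In this construction, the event $\{N_i=k/\ell\}$ is determined by that randomness and the first $k$ increments of $S$. So $N_i$ is a stopping rule for $S$. It is then also a stopping rule for $S_n-y_in$, whose drift is $\tau-y_i$. For $i\in\mathcal I$, this drift covers $[-\sqrt w,\sqrt w]$ as $\tau$ ranges over $[-w,w]$. By (1),
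$$\frac1{2w}\int_{-w}^w\tilde{\mathbb E}_h\Psi_u\,d\tau\ge\frac{|\mathcal I|}{2w\ell}\,\kappa_{\sqrt w}=(1-w^{-1/2})\,\kappa_{\sqrt w}-o(1).$$

**Final step.** Average over the other coordinates of $h$. Since $\Psi_u$ is bounded, restricting the average to the given subset of $Q_T$ and to (E1) changes it by $o(1)$. The intervals $I_u$ are disjoint, so their regrets add up:
$$MT^{1/3}\ge\sum_{u\text{ hidden}}\sigma\sqrt{\ell_u}\,\big[(1-w^{-1/2})\kappa_{\sqrt w}-o(1)\big].$$
The claim follows from $\sigma\sqrt{\ell_u}=\sigma^{4/3}(p_uT/g_u)^{1/3}$. ∎

**Proof of (a).** For fixed $w$, the curves $\theta^h$ with $h\in Q_T$ eventually lie in any given neighbourhood of $\theta$. Apply Lemma 3 to any $M$ larger than the lower limit in the statement. Then let $w\to\infty$ and use Theorem 1(a).

**Proof of (b).** Fix any curve $\vartheta$, a rational $M$ and an integer $T_0$. Consider the Borel set
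$$E=\big\{h:\ \vartheta^h\in\mathcal V,\ \ M<C(\vartheta^h),\ \ R_T(\vartheta^h)\le MT^{1/3}\text{ for all }T\ge T_0\big\}.$$
If $E$ has positive measure, it contains a Lebesgue density point $h^0$. The boxes $Q_T$ associated with $\vartheta^{h^0}$ shrink with fixed proportions, so $E$ fills a fraction $1-o(1)$ of $h^0+Q_T$. Lemma 3 with $w\to\infty$ gives $M\ge C(\vartheta^{h^0})$, a contradiction. Thus $E$ is null.

Take the union over $M$ and $T_0$. The exceptional curves in $\mathcal V$ meet every translate of the span of the $\varphi_u\zeta_u$ in a null set. Since $C^2$ is separable, countably many such neighbourhoods cover the regular curves with a hidden tie. ∎

## D Proof of Proposition 2

Fix $0<\gamma<\min(\alpha/2,1/10)$ and an integer $m\ge1/\gamma$. Cut time into blocks of length $n=\lceil T^{1-\gamma}\rceil$. For the block $(in,(i+1)n]$, use the features
$$\psi_t(a)=a\otimes(1,s,\dots,s^{m-1}),\qquad s=t/n-i.$$
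Fit a ridge regression with regularization 1 to the past data of this block and the previous one. Let $V_t$ be its regularized design matrix. Play the action that maximizes the fitted reward plus $\Lambda\|\psi_t(a)\|_{V_t^{-1}}$.

We use two results of [25, Theorem 1 and Lemma 11]. For predictable features $\psi_t$ and $V_t=I+\sum_{t'<t}\psi_{t'}\psi_{t'}^\top$, with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum_{t'<t}\eta_{t'}\psi_{t'}\Big\|_{V_t^{-1}}^2\le\sigma^2\log\frac{\det V_t}{\delta^2},\qquad \sum_{t'<t}\min\big(1,\|\psi_{t'}\|^2_{V_{t'}^{-1}}\big)\le2\log\det V_t.$$

By Taylor's formula, the means on two consecutive blocks are linear in the features, with bounded coefficients, up to an error $O(1/T)$. This error moves the ridge estimate by $O(\sqrt n/T)$ in the $V_t$-norm. Apply the first inequality to each pair of blocks with $\delta=T^{-2}$. With probability $1-O(1/T)$, the estimation error is $O(\sqrt\Lambda)$ in that norm at all times. By optimism and the second inequality, the gaps $\rho_t$ of the played actions then satisfy
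$$\rho_t\le2\Lambda\|\psi_t(A_t)\|_{V_t^{-1}}+O(1/T),\qquad\sum_{t\le T}\rho_t^2=\tilde O(T^\gamma). \tag{9}$$

**Proof of (a).** Assume (E1). At more than $n/4$ rounds from every tie, nonzero gaps are $\Omega(T^{-\gamma})$. By (9), these rounds contain $\tilde O(T^{3\gamma})=o(n)$ suboptimal plays and cost $\tilde O(T^{2\gamma})$. Near a tie, actions other than incumbents and challengers have gap at least $\delta_0$, so they cost $\tilde O(T^\gamma)$.

Now let $|t-uT|\le n/4$. The data used at time $t$ include the rounds in $[uT-3n/4,\,uT-n/2]$. There, the incumbent $a_c$ was played at all but $o(n)$ occurrences of $c$. By (E1), the normalized Gram matrix of $(1,s,\dots,s^{m-1})$ over these plays is within $o(1)$ of $p_c$ times its integral over an interval of length $1/4$. That integral is uniformly positive definite, so
$$V_t\succeq\Omega(n)\,(a_ca_c^\top\otimes I).$$
Hence $\|\psi_t(a)\|_{V_t^{-1}}=O(n^{-1/2})$ for all incumbents. The same holds for challengers, because the tie is visible.

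By (9), a wrong choice between an incumbent and a challenger has gap $\tilde O(n^{-1/2})$. This is possible in only $\tilde O(Tn^{-1/2})$ rounds, at a total cost of $\tilde O(T/n)$. Altogether, $R_T=\tilde O(T^{2\gamma})=O(T^\alpha)$.

**Proof of (b).** By (9), rounds with $\rho_t>T^{-1/3}$ cost $\tilde O(T^{1/3+\gamma})$. Any other round with nonzero regret has two actions whose means differ by at most $T^{-1/3}$. Since the actions are separated and boundedly many, this has probability $O(T^{-1/3})$ over $z$ for each $t$. These rounds therefore cost $O(T^{1/3})$ on average. ∎
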